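# When does every asynchronous update reduce the error?

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronous stochastic gradient descent on an interpolating, strongly convex sum contracts the expected squared error at every iteration. Chiappa [Chi18] states the same property for the asynchronous algorithm, but his argument only bounds the error in terms of its initial value. This work asks for which step sizes the one-step statement is true.

The main result is an exact threshold. Suppose that each read may miss arbitrary coordinates of any of the last $\tau\ge1$ updates. The error is guaranteed to be monotone if and only if $\gamma L\le\tau^\tau/(\tau+1)^{\tau+1}$. In this whole range the synchronous contraction factor $1-\gamma\mu$ holds unchanged.

If an update is missed with probability at most $p$, the threshold has order $\min\{1,\log(e/p)/\tau\}$, and we find its leading constant in two regimes. We also show that monotonicity depends on how the updates are ordered. With the "After Write" ordering and sample-dependent computation times, no positive value of $\gamma L$ guarantees it.

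## 1 Introduction

Lock-free algorithms such as HOGWILD! [NRRW11] compute gradients at inconsistent reads of a shared memory. The usual analyses absorb the resulting errors into a sum over past iterations. They bound the final or the averaged error by the initial one [LPL18, SK20, FJ23, CCS23], and leave open whether a given update makes progress.

The thesis [Chi18] raises this issue implicitly. In its model each of the last $\tau$ updates interferes with a read with probability $p$. Its Theorem 2 states that

$$\mathbb E\|x_{t+1}-x^*\|^2\le(1-\rho)\,\mathbb E\|x_t-x^*\|^2 \tag{1}$$

for a step size of order $1/(L(1+p\tau^2))$, whereas the proof ends with a cumulative bound. We show that (1) can fail at step sizes allowed there when $p$ is small. For $p$ of order one, it holds at step sizes about $\tau$ times larger. Our results also settle, for the one-step estimate, the two questions that close the thesis: recovering the synchronous rate at $\tau=0$, and deciding how fast the interference probabilities must decay for $\tau$ to be unnecessary.

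The closest earlier work is by Liu, Wright, Ré, Bittorf and Sridhar [LWR+15]. They show by induction that the expected gradient norm of asynchronous coordinate descent cannot change quickly, and deduce a decrease at each step. Peng et al. [PXYY19] extend this to delays with an exponential moment. Zhao, Zhang and Li [ZZL17] use the same induction for SGD with coordinatewise inconsistent reads, and bound the reading error by the current gradient. Monotonicity for small enough steps is therefore within reach of known methods, and the inductions in our Lemmas 1, 4 and 5 follow their idea.

These works give sufficient conditions only. To our knowledge the exact threshold, its dependence on $p$ and its dependence on the ordering are new. The number $\tau^\tau/(\tau+1)^{\tau+1}$ is classical as the oscillation threshold of a scalar linear delay equation [GL91]. We prove that nonlinearity, dimension, sampling and adaptively chosen inconsistent reads do not lower it.

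## 2 Synchronous one-step estimate

We minimize $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, where every $\nabla f_i$ is $L$-Lipschitz. The step size is $\gamma$, and we write $\alpha=\gamma L$.

The problem is *admissible* if every $f_i$ is convex and there is a point $x^*$ with $\nabla f_i(x^*)=0$ for all $i$. This is the interpolation condition named in the erratum of [Chi18]. We denote by $\mu\ge0$ a strong convexity constant of $f$.

The next theorem is the standard synchronous argument, with the slack in it made explicit. Taking $\hat x=x$ gives the usual estimates for $\gamma\le1/L$.

**Theorem 1.** *Let $x,\hat x$ be bounded random points, and let $i$ be a uniform index independent of them. Put $g=\nabla f_i(\hat x)$ and $x^+=x-\gamma g$. Assume that*

$$L^2\,\mathbb E\|\hat x-x\|^2\le(1-\alpha)\,\mathbb E\|g\|^2. \tag{2}$$

*If the problem is admissible, then*

$$\mathbb E\|x^+-x^*\|^2\le\mathbb E\|x-x^*\|^2-2\gamma\,\mathbb E[f(x)-f(x^*)]\le(1-\gamma\mu)\,\mathbb E\|x-x^*\|^2. \tag{3}$$

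*If $n=1$, then without any convexity assumption*

$$\mathbb Ef(x^+)\le\mathbb Ef(x)-\tfrac\gamma2\,\mathbb E\|\nabla f(x)\|^2. \tag{4}$$

*Proof.* For an admissible problem, the standard inequalities for smooth convex functions [Nes04, Theorem 2.1.5] give

$$f_i(x^*)\ge f_i(\hat x)+\langle g,x^*-\hat x\rangle+\tfrac1{2L}\|g\|^2,\qquad f_i(x)\le f_i(\hat x)+\langle g,x-\hat x\rangle+\tfrac L2\|x-\hat x\|^2 .$$

Subtracting them bounds $\langle g,x-x^*\rangle$ from below, so that

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-2\gamma\big(f_i(x)-f_i(x^*)\big)+\tfrac\gamma L\big(L^2\|\hat x-x\|^2-(1-\alpha)\|g\|^2\big).$$

Taking expectations and using $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$ proves (3). For $n=1$, smoothness gives

$$f(x^+)\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2+\tfrac\gamma2\big(\|g-\nabla f(x)\|^2-(1-\alpha)\|g\|^2\big),$$

and $\|g-\nabla f(x)\|\le L\|\hat x-x\|$ yields (4). □

## 3 Asynchronous one-step estimate

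### 3.1 Ordering of the updates

As in [Chi18], we use the "After Read" ordering of [LPL18]. An update is labeled when its read is complete, and its index is sampled afterwards. The iterate $x_t$ includes all updates with smaller labels, even those not yet written.

The "After Write" ordering follows the actual content of the memory instead. The model below also covers it when writes are atomic and the schedule is independent of the samples. Section 4.3 shows what happens without that independence.

### 3.2 Model for the reads

Starting from a fixed $x_0$, the algorithm is

$$x_{t+1}=x_t-\gamma g_t,\qquad g_t=\nabla f_{i_t}(\hat x_t),\qquad \hat x_t=x_t+\gamma\sum_{u=t-\tau}^{t-1}I_t(u)g_u, \tag{5}$$

with $g_u=0$ and $x_u=x_0$ for $u<0$. The *mask* $I_t(u)$ is a diagonal matrix with entries in $\{0,1\}$. It marks the coordinates of update $u$ that read $t$ misses. This covers both the scalar indicators in the theorem of [Chi18] and coordinatewise reads like those in its simulations.

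The index $i_t$ is uniform, and independent of the earlier indices and of the masks of reads $0,\dots,t$. The masks may depend arbitrarily on the past.

We call $\alpha$ *safe* for a class of mask processes if $\mathbb E\|x_t-x^*\|^2$ is non-increasing for every process in the class, every $x_0$ and every admissible problem with strongly convex $f_i$. Since $L$ may be overestimated, every value above an unsafe one is unsafe.

**Theorem 2.** *Let*

$$\alpha_\tau=\frac{\tau^\tau}{(\tau+1)^{\tau+1}},\qquad\alpha_0=1.$$

*If $\gamma L\le\alpha_\tau$, then the pair $(x_t,\hat x_t)$ satisfies (2) at every iteration, for arbitrary masks and possibly nonconvex $f_i$. Hence the conclusions of Theorem 1 hold at every iteration. If $\tau\ge1$, no larger value is safe for arbitrary masks.*

For $\tau\ge1$ we have $\frac1{e(\tau+1)}\le\alpha_\tau\le\frac1{e\tau}$. At $\tau=0$ the theorem returns the synchronous rate $\mu/L$.

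When $n=1$, we may freeze the masks of any execution, so (3) and (4) hold along every execution. For convex $f$ they combine to give $f(x_T)-f(x^*)\le\|x_0-x^*\|^2/(2\gamma(T+1))$.

The supporting lemmas are collected at the end of this section. We write $\|y\|_{\mathbb E}=(\mathbb E\|y\|^2)^{1/2}$ and $G_t=\|g_t\|_{\mathbb E}$.

*Proof.* The case $\tau=0$ is immediate, so let $\tau\ge1$. Increasing $L$ preserves smoothness and strengthens (2). We may therefore assume that

$$\alpha=\alpha_\tau=r^\tau(1-r),\qquad r=\frac{\tau}{\tau+1}. \tag{6}$$

Fix $t\ge0$ and let $s=t-\tau$. For $0\le j<\tau$, we measure update $s+j$, the part of it that read $t$ misses, and the part that it sees:

$$b_j=\alpha G_{s+j},\qquad m_j=\alpha\|I_t(s+j)g_{s+j}\|_{\mathbb E},\qquad \sigma_j=\alpha\|(\mathrm{Id}-I_t(s+j))g_{s+j}\|_{\mathbb E}.$$

The two parts are orthogonal, so $m_j^2+\sigma_j^2=b_j^2$. Put $M=G_t+\sum_j\sigma_j$. Lemma 2 compares each read in the window with the current one, and gives

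$$b_j\le(1-r)r^jM+\alpha\sum_{k<j}(b_k-\sigma_k). \tag{7}$$

Let $h=(1-\alpha)^{-1/2}$. Lemma 3 provides positive weights $w_0,\dots,w_{\tau-1}$ such that, with $W_j=\alpha\sum_{k>j}w_k$,

$$(1-r)\sum_jw_jr^j\le1,\qquad \sqrt{(1-W_j)^2+h^2}\le w_j-W_j. \tag{8}$$

Multiplying (7) by $w_j$ and summing gives $\sum_jw_jb_j\le M+\sum_jW_j(b_j-\sigma_j)$. By the definition of $M$, this means

$$G_t\ge\sum_j\big[(w_j-W_j)b_j-(1-W_j)\sigma_j\big].$$

The Cauchy–Schwarz inequality and (8) give $(1-W_j)\sigma_j+hm_j\le(w_j-W_j)b_j$. Therefore

$$G_t\ge h\sum_jm_j\ge hL\|\hat x_t-x_t\|_{\mathbb E},$$

which is (2). Example 1 in Section 4 shows that larger values are unsafe. □

### 3.3 Dependence on the interference probability

We say that the masks obey the *profile* $(p_k)$ if

$$\mathbb P\big(I_t(t-k)\ne0\mid g_{t-k}\big)\le p_k\qquad(1\le k\le t). \tag{9}$$

Let $\Gamma(\tau,p)$ be the supremum of the safe values for the profile with $p_k=p$ for $k\le\tau$ and $p_k=0$ afterwards. Let $\Gamma_{\rm ind}(\tau,p)$ be the corresponding supremum for the *independent model*. In that model the masks are independent scalar Bernoulli($p$) variables, also independent of the indices.

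**Theorem 3.** *Let $\tau\ge1$ and $0<p<1$.*

*(a) We have*

$$\frac34\left[1-\Big(1+\frac1{3\sqrt p}\Big)^{-1/\tau}\right]\le\Gamma(\tau,p)\le\Gamma_{\rm ind}(\tau,p)\le\frac{1-p^{1/\tau}}{1-p}.$$

*Both thresholds are thus within absolute constant factors of $\min\{1,\log(e/p)/\tau\}$.*

*(b) As $p\to0$, uniformly in $\tau$,*

$$\Gamma(\tau,p)=(1+o(1))\big(1-p^{1/(2\tau)}\big).$$

*(c) For fixed $p$, we have $\tau\,\Gamma_{\rm ind}(\tau,p)\to c_p$ as $\tau\to\infty$, where $c_p$ is the positive root of*

$$p\,c\,e^{1+(1-p)c}=1.$$

All the lower bounds are proved through (2), so they come with the full contraction (3).

*Proof.* For $0<\theta\le1/3$, apply Lemma 4 with $r=(1+\theta/\sqrt p)^{-1/\tau}$. This gives

$$\Gamma(\tau,p)\ge\frac{1-(1+\theta/\sqrt p)^{-1/\tau}}{1+\theta}. \tag{10}$$

The choice $\theta=1/3$ is the first inequality of (a). The second holds because the independent model obeys (9), and the third is Example 2. The order of magnitude follows from three elementary facts: $1-e^{-z}\asymp\min\{1,z\}$, $\log(1+\frac1{3\sqrt p})\asymp\log\frac ep$, and $\frac{1-p^{1/\tau}}{1-p}\le\min\{1,\frac1\tau\log\frac ep\}$.

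For $0<\varepsilon\le1/4$ we also have

$$\Gamma(\tau,p)\le\frac{1-(\varepsilon\sqrt p/8)^{1/\tau}}{1-2\varepsilon}. \tag{11}$$

This is Example 4 when the right side is at most one, and it follows from (a) otherwise. Take $\theta=\varepsilon=1/\log(1/p)$. Then $\log(1+\theta/\sqrt p)$ and $\log(8/(\varepsilon\sqrt p))$ both equal $(\frac12+o(1))\log(1/p)$. For all $k,z>0$, the ratio $(1-e^{-kz})/(1-e^{-z})$ lies between $1$ and $k$. Hence (10) and (11) prove (b), uniformly in $\tau$.

Part (c) is Lemma 5 together with Example 3. □

**Corollary 1.** *Let $\tau=\infty$. A profile $(p_k)$ admits a positive safe value if and only if $\limsup_kp_k^{1/k}<1$.*

*Proof.* If the $p_k$ decay exponentially, Lemma 4 applies with $r$ close to one.

Conversely, let $\alpha\in(0,1)$ be safe, and take $f(x)=Lx^2/2$ and $x_0=1$. Let the reads before $k$ be exact, and let read $k$ miss update $0$ according to a Bernoulli($p_k$) variable $B$. Then $x_k=(1-\alpha)^k$ and $x_{k+1}=(1-\alpha)^{k+1}-\alpha^2B$. Monotonicity and the triangle inequality force $\alpha^2\sqrt{p_k}\le2(1-\alpha)^k$. □

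### List of lemmas

For a bounded random point $y$, define

$$N(y)=\Big(\mathbb E\,\frac1n\sum_{i=1}^n\|\nabla f_i(y)\|^2\Big)^{1/2},\qquad H_t=N(x_t).$$

The following facts are used throughout:

- $|N(y)-N(z)|\le L\|y-z\|_{\mathbb E}$, by Minkowski's inequality. In particular, $H_{t+1}\ge H_t-\alpha G_t$.
- $G_t=N(\hat x_t)$ for $t\ge0$, because $i_t$ is independent of $\hat x_t$. For $t<0$ we have $G_t=0$ and $H_t=H_0$.
- $(1-r)\sum_{k=1}^{K}r^{-k}=r^{-K}-1$.

**Lemma 1.** *Under (6), we have $\alpha G_t\le(1-r)H_t$ and $H_{t+1}\ge rH_t$ for every integer $t$.*

*Proof.* The first claim implies the second, and both hold for $t<0$. If they hold before $t$, then $\alpha G_{t-k}\le(1-r)r^{-k}H_t$ for $k\ge1$. Hence

$$G_t\le H_t+\alpha\sum_{k=1}^\tau G_{t-k}\le r^{-\tau}H_t .$$

Multiplying by $\alpha=r^\tau(1-r)$ completes the induction. □

This lemma alone gives only $L\|\hat x_t-x_t\|_{\mathbb E}\le(r^{-\tau}-1)H_t$. Since $r^{-\tau}\ge2$, comparing $\hat x_t$ with $x_t$ gives no positive lower bound on $G_t$. The next two lemmas supply one.

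**Lemma 2.** *Under (6), inequality (7) holds.*

*Proof.* We have $\hat x_t=x_s-\gamma\sum_{v=s}^{t-1}(\mathrm{Id}-I_t(v))g_v$, so $H_s\le M$.

Let $u=s+j$. If $u<0$, then $b_j=0$ and the right side of (7) is nonnegative. Otherwise, (5) gives

$$\frac{\hat x_u-\hat x_t}{\gamma}=\sum_{v=u-\tau}^{s-1}I_u(v)g_v+\sum_{v=s}^{u-1}\big(I_u(v)-I_t(v)\big)g_v+\sum_{v=u}^{t-1}\big(\mathrm{Id}-I_t(v)\big)g_v .$$

For the first sum, Lemma 1 yields

$$\alpha\sum_{k=1}^{\tau-j}G_{s-k}\le(r^{j-\tau}-1)H_s\le(r^{j-\tau}-1)M.$$

In the second sum, each difference of masks has operator norm at most one. Therefore

$$G_u\le G_t+(r^{j-\tau}-1)M+\sum_{k<j}b_k+\sum_{k\ge j}\sigma_k=r^{j-\tau}M+\sum_{k<j}(b_k-\sigma_k).$$

Multiplying by $\alpha$ gives (7). □

**Lemma 3.** *Under (6), let $\lambda=\sqrt{1+h^2}$. The weights $w_j=\lambda(1+\alpha/2)^{\tau-1-j}$ satisfy (8).*

*Proof.* We have $\alpha\le r(1-r)\le1/4$ and $\alpha\tau=r^{\tau+1}\le1/e$. Since $\lambda^2=2+\alpha/(1-\alpha)\le2(1+2\alpha/3)$, it follows that

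$$\lambda\le\sqrt{7/3}<1.53,\qquad\lambda\le\sqrt2\,(1+\alpha/3),\qquad(1+\alpha/2)^\tau\le e^{1/(2e)}<1.202.$$

*Second inequality.* Summing a geometric series gives $W_j=2(w_j-\lambda)$. Hence

$$0\le W_j\le2\cdot1.53\cdot0.202<0.62<\tfrac43(2-\lambda).$$

Thus $w_j-W_j=\lambda-W_j/2$ is positive, and

$$(\lambda-W_j/2)^2-(1-W_j)^2-h^2=W_j\big(2-\lambda-\tfrac34W_j\big)\ge0.$$

*First inequality.* Put $q=r^\tau$. Bernoulli's inequality gives $q\le1/2$, so $\alpha=\frac q{\tau+1}\le\frac1{2(\tau+1)}$. The trapezoid bound $\log(1+\frac1\tau)\le\frac12(\frac1\tau+\frac1{\tau+1})$ then gives

$$\log q\ge-1+\frac1{2(\tau+1)}\ge-1+\alpha .$$

Hence $q\ge0.367(1+\alpha)$, and $(1+\alpha/2)^\tau-q\le0.835(1-\alpha/3)$. Using $1+\alpha/2-r=(1-r)(1+q/2)$, we conclude that

$$(1-r)\sum_jw_jr^j=\lambda\,\frac{(1+\alpha/2)^\tau-q}{1+q/2}\le\frac{0.835\sqrt2}{1.1835}<1.\qquad\square$$

**Lemma 4.** *Assume (9), with $\tau$ finite or infinite. Let $0<r<1$ and $0<\theta\le1/3$ satisfy*

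$$(1-r)\sum_{k\ge1}\sqrt{p_k}\,r^{-k}\le\theta,\qquad\alpha\le\frac{1-r}{1+\theta}.$$

*Then (2) holds at every iteration.*

*Proof.* We prove the two claims of Lemma 1 by induction. If they hold before $t$, then

$$L\|\hat x_t-x_t\|_{\mathbb E}\le\alpha\sum_{k\ge1}\sqrt{p_k}\,G_{t-k}\le\theta H_t .$$

Hence $(1-\theta)H_t\le G_t\le(1+\theta)H_t$. The upper bound completes the induction. The lower bound gives (2), because $\theta\le1/3$ implies

$$\frac{\theta^2}{(1-\theta)^2}\le\frac\theta{1+\theta}\le1-\alpha.\qquad\square$$

**Lemma 5.** *Consider the independent model, and fix $0<c<c_p$. For all large $\tau$, depending only on $p$ and $c$, condition (2) holds at every iteration whenever $\alpha\le c/\tau$.*

*Proof.* Put $\ell=1+(1-p)c_p$ and $K=1-p+pe^\ell$, so that $c_pK=\ell$. Choose $\varepsilon>0$ with $(1+\varepsilon)cK<\ell$ and $2\varepsilon<1/K$. Let $r=e^{-\ell/\tau}$. For large $\tau$,

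$$(1+\varepsilon)\alpha K\le1-r,\qquad(1+\varepsilon)\alpha e^\ell\sqrt\tau\le\varepsilon,\qquad\varepsilon+1-\tfrac1K\le(1-\varepsilon)\sqrt{1-\alpha}.$$

Split the read into its conditional mean and a fluctuation:

$$\hat x_t=y_t+\xi_t,\qquad y_t=(1-p)x_t+px_{t-\tau},\qquad\xi_t=\gamma\sum_{u=t-\tau}^{t-1}(I_t(u)-p)g_u. \tag{12}$$

With $Y_t=N(y_t)$, we claim that $G_t\le(1+\varepsilon)Y_t$ and $Y_{t+1}\ge rY_t$. Both claims are clear for $t<0$. If they hold before $t$, then $G_{t-k}\le(1+\varepsilon)r^{-k}Y_t$ for $k\ge1$. The terms of $\xi_t$ are uncorrelated, so

$$L\|\xi_t\|_{\mathbb E}\le\alpha\Big(\sum_{k=1}^\tau G_{t-k}^2\Big)^{1/2}\le\varepsilon Y_t.$$

Thus $|G_t-Y_t|\le\varepsilon Y_t$, and

$$Y_{t+1}\ge Y_t-\alpha\big((1-p)G_t+pG_{t-\tau}\big)\ge\big(1-(1+\varepsilon)\alpha K\big)Y_t\ge rY_t .$$

This completes the induction. Finally, since $p(e^\ell-1)=K-1$,

$$L\|\hat x_t-x_t\|_{\mathbb E}\le\varepsilon Y_t+\alpha p\sum_{k=1}^\tau G_{t-k}\le\big(\varepsilon+1-\tfrac1K\big)Y_t\le\sqrt{1-\alpha}\,G_t.\qquad\square$$

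## 4 Counterexamples

### 4.1 Examples with a scalar model

Throughout this subsection $n=1$, $f(x)=Lx^2/2$ and $x_0=1$, so $x_{t+1}=x_t-\alpha\hat x_t$.

**Example 1: every update in the window is missed.** Here $x_{t+1}=x_t-\alpha x_{t-\tau}$, and we recall the classical oscillation argument. Suppose that all iterates are positive, and let $R=\limsup x_{t+1}/x_t\in[0,1]$. For every $R'>R$ we eventually have $x_{t-\tau}/x_t\ge(R')^{-\tau}$, so $R\le1-\alpha(R')^{-\tau}$. Letting $R'\downarrow R$ gives $\alpha\le R^\tau(1-R)\le\alpha_\tau$.

For $\alpha>\alpha_\tau$ there is therefore a first $T$ with $x_T\le0$. Since $\tau\ge1$, we have $x_{T-\tau}>0$. Hence $x_{T+1}<x_T\le0$, and the error increases.

**Example 2: independent masks, first window.** Take $\alpha=(1-p^{1/\tau})/(1-p)$ and $\beta=p^{1/\tau}$. For $0\le t\le\tau$, decomposition (12) gives

$$x_{t+1}=\beta x_t-\alpha p-\alpha\xi_t,\qquad\mathbb E\xi_t^2=\alpha^2p(1-p)\sum_{u=0}^{t-1}\mathbb E\hat x_u^2,$$

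where $\xi_t$ has mean zero given the past.

For $t\le\tau+1$ the mean is $\mathbb Ex_t=(\beta^t-p)/(1-p)$. It equals $0$ at $t=\tau$ and $-\alpha p$ at $t=\tau+1$. The variances satisfy $v_0=0$ and $v_{t+1}=\beta^2v_t+\alpha^2\mathbb E\xi_t^2$. The last term is non-decreasing in $t$, so induction gives $v_{\tau+1}\ge v_\tau$. Hence $\mathbb Ex_{\tau+1}^2>\mathbb Ex_\tau^2$.

This contradicts the one-step form of Theorem 2 in [Chi18]. Take $\tau=100$ and $p=10^{-4}$, and add a second coordinate with curvature $\mu=L/100$, started at zero. That theorem allows every $\gamma L\le0.22$, while the error increases for $\gamma L\approx0.088$. The example does not affect the cumulative estimate derived in the thesis.

**Example 3: independent masks, long window.** Fix $c>c_p$ and take $\alpha=c/\tau$. By (12), the sequence $\mathbb Ex_t$ is the Euler scheme with step $1/\tau$ for

$$X'(s)=-c\big((1-p)X(s)+pX(s-1)\big),\qquad X=1\text{ on }[-1,0].$$

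Hence $\mathbb Ex_{\lfloor s\tau\rfloor}\to X(s)$ for each $s\ge0$.

The function $Z(s)=e^{c(1-p)s}X(s)$ solves $Z'(s)=-BZ(s-1)$ with $B=cpe^{c(1-p)}>1/e$. For $B>1/e$, every solution of this equation has arbitrarily large zeros [GL91, Chapter 2]. At the first zero $s_0$ of $X$ we have $X'(s_0)=-cpX(s_0-1)<0$. So $X(s_1)\ne0$ for some $s_1>s_0$.

It remains to control the fluctuations for $t\le s_1\tau$. From $|\hat x_t|\le1+\alpha\sum_{u=0}^{t-1}|\hat x_u|$ we get $|\hat x_t|\le(1+\alpha)^t\le e^{cs_1}$, and so $\|\xi_t\|_{\mathbb E}=O(\tau^{-1/2})$. The quantities $d_t=\max_{u\le t}\|x_u-\mathbb Ex_u\|_{\mathbb E}$ satisfy

$$d_{t+1}\le(1+\alpha)d_t+\alpha\|\xi_t\|_{\mathbb E},$$

so they are also $O(\tau^{-1/2})$. Thus $\mathbb Ex_{\lfloor s_0\tau\rfloor}^2\to0$, while $\mathbb Ex_{\lfloor s_1\tau\rfloor}^2\to X(s_1)^2>0$. The value $c/\tau$ is unsafe for large $\tau$.

### 4.2 An example in two dimensions

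In the remaining constructions $L=1$, $x^*=0$, and points are written $x=(y,z)$. We exhibit an update $g$, applied at a point $x$, with $\mathbb E\langle g,x\rangle<0$. This implies $\mathbb E\|x-\gamma g\|^2>\mathbb E\|x\|^2$.

The strict inequality involves finitely many steps and outcomes. It therefore survives replacing each $f_i$ by $(1-\nu)f_i+\frac\nu2\|x\|^2$ for small $\nu>0$, which makes the functions strongly convex.

**Example 4: a rare, fully stale read.** Let $0<\varepsilon\le1/4$, and let $\alpha\le1$ equal the right side of (11). Then

$$\eta:=(1-\alpha(1-2\varepsilon))^\tau=\varepsilon\sqrt p/8.$$

Take

$$f(y,z)=\frac{1-2\varepsilon}2\,y^2+\frac\varepsilon2\,(y+z)_+^2,\qquad x_0=(2,-1).$$

All reads are exact, except that read $\tau$ returns $x_0$ with probability $p$. For $t\le\tau$, induction gives $z_t\le-1$ and $0\le y_t\le2(1-\alpha(1-2\varepsilon))^t$. In particular $y_\tau+z_\tau<0$, so $\langle\nabla f(x_\tau),x_\tau\rangle\le4\eta^2$.

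On the other hand, $\nabla f(x_0)=(2-3\varepsilon,\varepsilon)$, so $\langle\nabla f(x_0),x_\tau\rangle\le4\eta-\varepsilon\le-\varepsilon/2$. Hence

$$\mathbb E\langle g_\tau,x_\tau\rangle\le\frac{\varepsilon^2p}{16}-\frac{\varepsilon p}2<0.$$

### 4.3 Three processors and the "After Write" ordering

Leblond, Pedregosa and Lacoste-Julien [LPL18] observed that the "After Write" ordering biases the gradients when computation times depend on the sample. This bias can reverse the progress of an update, however small the step is.

**Theorem 4.** *For every $\gamma L>0$, there is an admissible problem with strongly convex quadratic $f_i$ on $\mathbb R^2$ with the following property. On three processors, with computation times in $\{2,3\}$ determined by the sampled index, the third write increases the expected squared error of the shared memory.*

*Proof.* Put $\pi=1/n$ and $\delta=\alpha\pi$. Take

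$$f_1=\tfrac14(y+z)^2,\qquad f_i=\tfrac12z^2\quad(i\ge2),\qquad x_0=(2-\delta,\delta).$$

A gradient of $f_1$ takes time $2$, and any other gradient takes time $3$. All processors read $x_0$ at time zero, and writes are atomic. No second computation finishes before time $4$. The first three writes therefore use $J$ copies of the gradient $(1,1)$, followed by $3-J$ copies of $(0,\delta)$, where $J\sim\mathrm{Bin}(3,\pi)$.

Let $x$ be the memory after two writes, and let $g$ be the third gradient. If $J\le2$, then $\langle g,x\rangle\le\delta(\delta-\alpha J)$. If $J=3$, then $\langle g,x\rangle\le2$. Thus

$$\mathbb E\langle g,x\rangle\le\delta^2-3\alpha\delta(\pi-\pi^3)+2\pi^3=\pi^2\big(-2\alpha^2+3\alpha^2\pi^2+2\pi\big),$$

which is negative for large $n$. The perturbation of Section 4.2 provides strong convexity. □

In this execution, each other processor makes at most two reads while a given update is pending. Its "After Read" iterates therefore satisfy (5) with $\tau=4$. For $\gamma L\le\alpha_4$, the same execution has a monotone expected error in one ordering and a non-monotone one in the other.

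## 5 Conclusions and further development

Asynchronous SGD satisfies the synchronous one-step estimate exactly up to the step size at which the scalar delayed iteration starts to oscillate. Making interference rare extends this range only by a factor of order $\log(e/p)$. The delay bound can be dropped precisely when the interference probabilities decay exponentially. These thresholds concern monotonicity, and the algorithm may still converge at larger step sizes.

Two questions remain open. For fixed $0<p<1$ and dependent masks, we know $\Gamma(\tau,p)$ only up to constant factors. Also, the condition number in Theorem 4 depends on the step size, and we have not determined the "After Write" threshold at a fixed condition number.
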